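# The Exact Error of Combining Negative Controls and Replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method RUV-III removes unwanted variation from gene expression data by combining replicate assays with negative control genes. Existing theory gives sufficient conditions for its relative error to vanish, one of which is that a positive fraction of all genes are controls. We determine the order of the error, with matching upper and lower bounds, for an arbitrary matrix of unwanted factors and under four moments. This yields a necessary and sufficient condition for success. For continuous data the number of controls may even stay bounded. When controls are plentiful we find the leading constant, and overestimating the number of factors does not change it. For normal data we find the order for every overestimate, and the threshold at which the recommended maximal choice breaks down. We also prove that a small modification of the method attains the local minimax rate, and we extend the upper bound to pseudo-replicates.

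## 1 Introduction

### 1.1 Background and earlier work

Gene expression measurements carry variation due to laboratories, reagents and storage, and this can hide the biology under study. Gagnon-Bartsch and Speed (2012) proposed estimating it from negative control genes. RUV-III (Molania et al. 2019) also uses replicates, and Molania et al. (2023) adapted it to studies that have none.

The theory of RUV-III is due to Jiang, Gagnon-Bartsch and Speed (2023), hereafter JGS. Their main result is that the relative error tends to zero whenever the working number of factors is at least the true number. They assume that the controls are a positive fraction of the genes, and that the unwanted variation within replicate sets is comparable to the total. When the number of factors is overestimated they add a further condition, their (17), which can hold only if there are at least as many controls as assays. They study rates by simulation. We know of no later analysis of the error of RUV-III.

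Several neighbouring problems are better understood. Wang et al. (2017) treat inference on regression coefficients with negative controls, and Cao and Ma (2025) obtain minimax rates for batch correction in a Gaussian mixture of fixed dimension. Gerard and Stephens (2021) observed that removing unwanted variation amounts to imputing a block of a matrix. Block imputation is studied by Cai et al. (2016), Bai and Ng (2021) and Yan and Wainwright (2024); the last paper proves entrywise optimality for normal noise and known rank. Overestimated ranks are studied by Moon and Weidner (2015), Bing et al. (2021) and Liao et al. (2026); the last paper allows boundedly many extra components, with subexponential noise and proportional dimensions.

These results concern other estimators. The particular difficulty of RUV-III is that a possibly growing number of noise components is computed from all the genes and then fitted on a small subset of the same genes.

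### 1.2 Overview of the method and of our results

There are $m$ assays of $s$ distinct samples, each measuring $n$ genes. The $m\times s$ matrix $M$ has a single 1 in each row, marking the sample assayed. The model is
$$Y=1_m\mu+MX\beta+W\alpha+\epsilon, \tag{1}$$
where $W$ is $m\times k_0$ and $W\alpha$ is the unwanted variation. The first $n_c$ genes are negative controls, so that $\beta_c=0$. The subscripts $c$ and $d$ select the controls and the other $n_d=n-n_c$ genes.

Let $P_M$ be the projection onto the columns of $M$, and put $P_{M^\perp}=I-P_M$ and $P_{1^\perp}=I-1_m1_m'/m$. For $k\le m-s$, let $U_{(k)}$ hold the $k$ leading eigenvectors of $P_{M^\perp}YY'P_{M^\perp}$, taken orthogonal to $M$, with ties broken by a fixed rule. RUV-III computes
$$\hat\alpha_{(k)}=U_{(k)}'Y,\qquad \hat W_{(k)}=P_{1^\perp}Y_cY_c'U_{(k)}\{U_{(k)}'Y_cY_c'U_{(k)}\}^{-1}.$$
With $\|\cdot\|$ the spectral norm, its error and relative error are
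$$\Delta_k=\|\hat W_{(k)}\hat\alpha_{(k)}-W\alpha\|,\qquad q_k=\Delta_k/\|W\alpha\|.$$
We set $\Delta_k=\infty$ if the inverse does not exist. The following are assumed throughout.

- **(I)** $n\to\infty$ and $k_0\le m-s$ is fixed. The design, $n_c$ and $W\ne0$ are nonrandom and may vary with $n$, and $1_m'W=0$.
- **(II)** The columns $\alpha_j$ of $\alpha$ are i.i.d. from a fixed law with mean 0, covariance $\Sigma>0$ and finite fourth moment.
- **(III)** The entries of $\epsilon$ are independent of $\alpha$ and i.i.d. from a fixed law with mean 0, variance $\sigma^2>0$ and finite fourth moment.

Replacing $Y,W,\alpha$ by $Y/\sigma$, $W\Sigma^{1/2}/\sigma$, $\Sigma^{-1/2}\alpha$ leaves $q_k$ unchanged, so we take $\sigma=1$ and $\Sigma=I$. As in JGS, let $\lambda_m=\lambda_{\min}(W'P_{M^\perp}W)$ and $\lambda_M=\lambda_{\max}(W'W)$. By the law of large numbers, $\|W\alpha\|^2=n\lambda_M\{1+o_P(1)\}$. The replicates enter our results through
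$$\theta=\lambda_{\max}\{W(I+W'P_{M^\perp}W)^{-1}W'\},\qquad \frac{\lambda_m}{1+\lambda_m}\le\theta\le\frac{\lambda_M}{1+\lambda_m}. \tag{2}$$
This is the largest error variance of the best linear predictor of $W\alpha_j$ from the replicate contrasts of gene $j$.

Write $a\lesssim_P b$ for $a/b=O_P(1)$, and $a\asymp_P b$ if this holds in both directions. Section 2 shows that
$$\Delta_k^2\asymp_P n(1+\theta+m/n_c)$$
over a wide range of $k\ge k_0$, and gives conditions under which $\Delta_k^2/(n\theta)\to1$. Section 3 follows the error up to $k=n_c$. Section 4 gives lower bounds for all estimators, Section 5 treats pseudo-replicates, and Section 6 contains examples. Proofs are in Section 7.

Our starting point is that the pairs $(\alpha_j,\epsilon_j)$ are exchangeable. The controls therefore act as a random subsample of the genes, and RUV-III is a sketched least squares fit. For such fits with a uniformly random orthogonal sketch, sharp mean squared errors are known (Dobriban and Liu 2019; Epperly and Webber 2026). We need the spectral norm, and coordinate sampling under four moments.

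The proofs borrow four ideas: the oblique projection bound of Chaturantabut and Sorensen (2010), incompressible vectors (Rudelson and Vershynin 2009), the small-ball method (Koltchinskii and Mendelson 2015) and sample compression (Floyd and Warmuth 1995).

## 2 Asymptotic analysis when $k$ is well below $n_c$

Let $m_r$ be the number of assays whose sample was assayed more than once, so that $m-s\le m_r\le2(m-s)$. Let $K$ be a sequence with $k_0\le K\le m-s$. We use any one of the following conditions.

- **(A)** $m_r\le C_0n$, $n_c\to\infty$ and $K\le c_0n_c$. Here $C_0$ is any constant, and $c_0>0$, given in the proof, depends only on $C_0$ and the laws in (II) and (III).
- **(B)** $m_r=o(n)$, $\limsup K/n_c<1$, $\alpha_1$ has a density, and $\epsilon_{11}$ has a bounded density.
- **(C)** $n_c\to\infty$ and $\limsup m_r/n_c<1$.

None of these restricts $W$ or the total number of assays, and none bounds $n_c/n$ from below. Under (B), $n_c$ may be bounded. Under (C), $K=m-s$ is allowed.

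**Theorem 1.** *(i) Under (A), (B) or (C),*
$$\max_{k_0\le k\le K}\Delta_k^2\lesssim_P n(1+\theta+m/n_c). \tag{3}$$
*(ii) If $\limsup m_r/n<1$, then, with no further condition,*
$$\min_{1\le k\le m-s}\Delta_k^2\gtrsim_P n(1+\theta+m/n_c).$$

Both bounds are uniform in $k$, so $k$ may be chosen from the data.

**Corollary 1.** *Suppose that $\limsup m_r/n<1$ and that (A), (B) or (C) holds. Let $\hat k$ be any random index in $[k_0,K]$. Then $q_{\hat k}\to0$ in probability if and only if*
$$(1+\theta+m/n_c)/\lambda_M\to0.$$
*In particular, $\lambda_m\to\infty$ and $n_c\lambda_M/m\to\infty$ suffice.*

**Note.** The proofs in JGS use $\|\epsilon\|=O_P(\sqrt n)$, and so tacitly assume $m=O(n)$. With that addition, the conditions of their Theorem 1 imply (A) with $K=k_0$. Under their condition (17), the bound (3) holds with $K=m-s$; see the remark after Lemma 2. Their conclusion $q_k=o_P(1)$ thus becomes $q_k=O_P(\lambda_m^{-1/2})$.

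Some restriction on $m$ is needed for their statement. If $n_c=n$, $m=n^2$, $m_r\sim n/2$ and $\lambda_m=\lambda_M=n$, then part (ii) shows that RUV-III fails for every $k$.

With enough controls, the constant can be found as well.

**Theorem 2.** *If $\lambda_m\to\infty$, $m_r=o(n_c)$ and $m=o(n_c\theta)$, then*
$$\max_{k_0\le k\le m-s}\left|\frac{\Delta_k^2}{n\theta}-1\right|\to0\quad\text{in probability}.$$

In this regime overestimating $k_0$ costs nothing to first order, as JGS observed in simulations.

## 3 Asymptotic analysis when $k$ may be close to $n_c$

RUV-III is undefined for $k>n_c$. For normal data we can describe the whole range from $k_0$ to $\min(m-s,n_c)$. Write $\nu=n_c-k+1$.

**Theorem 3.** *Suppose that $\alpha$ and $\epsilon$ are normal, $s\ge2$, $\limsup m_r/n<1$ and $n_c\le n/3$. For every sequence $k$ with $k_0\le k\le\min(m-s,n_c)$,*
$$\Delta_k^2\asymp_P n\,\frac{n_c}{\nu}\left(1+\theta+\frac{m-k}{\nu}\right). \tag{4}$$

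The right sides of (3) and (4) have the same order exactly when $n_c/\nu$ is bounded. So when $n_c\to\infty$, the requirement $\limsup K/n_c<1$ in (B) cannot be relaxed.

JGS recommend a large $k$, such as $m-s$. This choice has a sharp threshold.

**Corollary 2.** *In Theorem 3, let $k=m-s$, and suppose that $\lambda_m$, $\lambda_M$, $s$ and $m-s$ are all of order $m\to\infty$. Then*
$$q_{m-s}\asymp_P\frac1{\sqrt m}+\frac{\sqrt m}{n_c-(m-s)+1}.$$
*Hence $q_{m-s}\to0$ in probability if and only if $\{n_c-(m-s)\}/\sqrt m\to\infty$.*

This follows from (4), because $\theta\asymp1$ and $n_c\asymp m+\nu$. A safer default is $k=\min(m-s,\lfloor n_c/2\rfloor)$. Under (B), it attains the best order available to RUV-III as soon as it is at least $k_0$.

## 4 Optimality

RUV-III estimates all of $W$ from the controls, although every gene carries information on $P_{M^\perp}W$. This suggests replacing $\hat W_{(k)}$ by
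$$\tilde W_{(k)}=P_M\hat W_{(k)}+U_{(k)}.$$
To state a local lower bound, let $\mathcal N(W)$ be the set of matrices $W^*$ with $1_m'W^*=0$, $P_{M^\perp}W^*=P_{M^\perp}W$ and $\|W^*-W\|^2\le s/n_c$. On this set $\sqrt\theta$ changes by at most $\sqrt{s/n_c}$, so $1+\theta+s/n_c$ keeps its order.

**Theorem 4.** *(i) Under (A), (B) or (C),*
$$\max_{k_0\le k\le K}\|\tilde W_{(k)}\hat\alpha_{(k)}-W\alpha\|^2\lesssim_P n(1+\theta+s/n_c).$$
*(ii) Suppose that $\alpha$ and $\epsilon$ are normal, $X=I_s$, $s\ge2$ and $n_d\to\infty$. Let $\hat N$ be any estimator, possibly depending on $W$. For every $\delta>0$,*
$$\sup_{\beta:\,\beta_c=0}P_{W,\beta}\{\|\hat N-W\alpha\|^2\ge(1-\delta)n_d\theta\}\to1. \tag{5}$$
*Moreover, for an absolute constant $c>0$,*
$$\sup_{W^*\in\mathcal N(W)}\ \sup_{\beta:\,\beta_c=0}P_{W^*,\beta}\{\|\hat N-W^*\alpha\|^2\ge c\,ns/n_c\}\ge1/2. \tag{6}$$

If $\theta$ and $n_d/n$ stay away from zero, the modified estimator therefore attains the local minimax rate at every $W$, without knowing $k_0$ exactly. The original estimator misses this rate when $m/n_c$ is of larger order than $\theta+s/n_c$. In the setting of Theorem 2 with $n_c=o(n)$, (5) shows that the original estimator is optimal including the constant, even against competitors that know $W$.

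## 5 Pseudo-replicates of pseudo-samples

Here the $m_0$ original assays $Y_0$ satisfy (1), with errors $\epsilon_0$ obeying (III). They are supplemented by pool averages $A_aY_0$, so that
$$Y=LY_0,\qquad L=\begin{pmatrix}A_a\\ I_{m_0}\end{pmatrix}.$$
Pools with the same biology are declared replicates in $M$. As in JGS, we assume that $Y$ then satisfies (1) with $\epsilon=L\epsilon_0$. Absorbing a constant row into $\mu$, we take $W=P_{1^\perp}LW_0$. Let $m_r$ now count the original assays that belong to a pool or to a replicate set.

**Theorem 5.** *Suppose that each original assay lies in a bounded number of pools, that $K\le\operatorname{rank}(P_{M^\perp}L)$, and that (B) or (C) holds, with $\epsilon_0$ in place of $\epsilon$. Then (3) holds.*

Unlike the corresponding result of JGS, this allows pools of unbounded size.

## 6 Some examples

Let $W$ be obtained by centering a matrix of i.i.d. standardized entries with four moments, independent of $\alpha$ and $\epsilon$, and let $m-s\to\infty$. By Chebyshev's inequality, $W'W/m$ and $W'P_{M^\perp}W/(m-s)$ tend to $I$ in probability. Hence $\theta\sim m/(m-s)$. Under the conditions of Corollary 1, Theorem 1 applied conditionally on $W$ gives
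$$q_k^2\asymp_P\frac1{m-s}+\frac1{n_c}.$$
Only the numbers of replicate contrasts and of controls matter, and both may be vanishing fractions of the study. If $m-s=o(n_c)$, Theorem 2 gives $\sqrt{m-s}\,q_k\to1$ in probability.

JGS simulate designs with $n=m^2$, $m-s\asymp m$, and $n_c$ equal to $m^2/8$, $m^{3/2}/2$ or $2m$. Their theory covers only the first choice, whereas all three satisfy (C). For centered $W$ the order is therefore $m^{-1/2}$ in each case, for every $k\ge k_0$. This includes $n_c=2m$ with $k=m-s$, where their plots suggested a different rate.

## 7 Appendix: Proofs

We write w.p. $\to1$ for "with probability tending to one", $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_l$ for the $l$th largest singular value. A bound in probability holds if every subsequence has a further subsequence along which it holds. So we may assume that ratios of dimensions converge in $[0,\infty]$.

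Two facts about a $p\times N$ matrix with independent entries of mean 0 and variance 1 are used repeatedly.

- **(F1)** Suppose the entries have one fixed law with four moments, $N\to\infty$ and $\limsup p/N\le y$. Then the norm is at most $\{1+\sqrt y+o_P(1)\}\sqrt N$. If $y<1$, then $\sigma_p\ge\{1-\sqrt y-o_P(1)\}\sqrt N$. See Yin et al. (1988) and Bai and Yin (1993); add rows to reduce to $p/N\to y>0$.
- **(F2)** If the fourth moments are uniformly bounded, the norm is $O_P(\sqrt{p+N})$ (Latała 2005).

### Preliminaries

Let $r=m-s$, and let the columns of $R$ be an orthonormal basis of the range of $P_{M^\perp}$. Put
$$A=R'W,\qquad E=R'\epsilon,\qquad Z=R'Y=A\alpha+E,\qquad \Xi=W\alpha+P_{1^\perp}\epsilon.$$
Then $P_{1^\perp}Y_c=\Xi_c$, $R'\Xi=Z$ and $U_{(k)}=RV_k$, where $V_k$ holds the leading eigenvectors of $ZZ'$. Let $\mathcal S_k\subset\mathbb R^n$ be the column space of $Z'V_k$, and let $\Pi_k$ be the projection onto it. Then $Z\Pi_k=V_kV_k'Z$. Since $A\alpha$ has rank at most $k_0$,
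$$\|Z(I-\Pi_k)\|\le\|E\|\qquad(k\ge k_0). \tag{7}$$

RUV-III is defined at $k$ exactly when $\dim\mathcal S_k=k$ and no nonzero $\gamma\in\mathcal S_k$ has $\gamma_c=0$. In that case let $\Gamma$ be the $n\times k$ matrix of leading right singular vectors of $Z$, with control rows $\Gamma_c$. Substitution gives
$$\hat W_{(k)}\hat\alpha_{(k)}=\Xi_cT_k,\qquad T_k=\Gamma_c(\Gamma_c'\Gamma_c)^{-1}\Gamma'.$$
Moreover,
$$\gamma_c'T_k=\gamma'\ \text{ for }\gamma\in\mathcal S_k,\qquad t_k:=\|T_k\|=\max_{0\ne\gamma\in\mathcal S_k}|\gamma|/|\gamma_c|. \tag{8}$$
Put $t_k=\infty$ when RUV-III is undefined. Then $t_k$ is nondecreasing in $k$.

Permuting the columns of $(\alpha,\epsilon)$ preserves their law and leaves $ZZ'$ unchanged. It therefore only permutes the rows of $\Gamma$. We call this property *exchangeability*.

Let $G$ be the $(k_0+m_r)\times n$ matrix formed by $\alpha$ and the rows of $\epsilon$ that belong to replicated assays. Only those rows of $R$ are nonzero; call this submatrix $R_r$. Then
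$$Z'v=G'\begin{pmatrix}A'v\\R_rv\end{pmatrix},\qquad |R_rv|=|v|. \tag{9}$$
Also, $\|E\|=O_P(\sqrt n)$ whenever $m_r=O(n)$.

**Lemma 1.** *Form $G_0$ from $N\to\infty$ fixed columns of $\alpha$ and $p$ fixed rows of the same columns of $\epsilon$, where $\limsup p/N\le y<1$. The eigenvalues of $G_0G_0'/N$ lie between $(1-\sqrt y)^3-o_P(1)$ and $(1+\sqrt y)^3+o_P(1)$.*

*Proof.* Call the two blocks $a$ and $e$, and let $P$ project onto the row space of $e$. We have $aa'/N\to I$. Given $e$, the matrix $aPa'$ has mean $\operatorname{tr}(P)I$, and its entries have variance $O(\|P\|_F^2)=O(p)$. So the cosine $\kappa$ of the smallest angle between the two row spaces is at most $\sqrt y+o_P(1)$. The quantity $|a'x_1+e'x_2|^2$ lies between $1-\kappa$ and $1+\kappa$ times $|a'x_1|^2+|e'x_2|^2$. Now apply (F1) to $e$. ∎

Let $\rho=\alpha(I-\Pi_{k_0})$. For $k\ge k_0$ the rows of $\alpha-\rho$ lie in $\mathcal S_k$, so (8) gives
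$$\hat W_{(k)}\hat\alpha_{(k)}-W\alpha=(W\rho_c+P_{1^\perp}\epsilon_c)T_k-W\rho. \tag{10}$$

**Lemma 2.** *If $m_r=O(n)$, then $\|W\rho\|^2\lesssim_Pn\theta$, $\|W\rho_c\|^2\lesssim_Pn_c\theta$, and*
$$\max_{k_0\le k\le K}\Delta_k^2\le O_P(n\theta)+t_K^2\,O_P(n_c\theta+n_c+m).$$

*Proof.* By (7), $\|A\rho\|=\|(Z-E)(I-\Pi_{k_0})\|\le2\|E\|$. Hence
$$\|W\rho\|^2\le\theta\|(I+A'A)^{1/2}\rho\|^2\le\theta(\|\alpha\|^2+4\|E\|^2)\lesssim_Pn\theta. \tag{11}$$
By exchangeability, $\|W\rho_c\|_F^2/\|W\rho\|_F^2$ has mean at most $n_c/n$, with $0/0=0$. Since $\|W\rho\|_F^2\le k_0\|W\rho\|^2$, Markov's inequality gives the second claim. The third follows from (10) and (F2). ∎

*Remark.* With $\xi=W\alpha+\epsilon$, condition (17) of JGS says that $\xi_c\xi_c'$ is nonsingular and $\xi_d\xi_d'\le O_P(1)\,\xi_c\xi_c'$. Since $Z=R'\xi$, (8) then gives $t_r=O_P(1)$. Lemma 2 now yields the claim in the Note of Section 2.

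The next lemma shows that no vector in the leading singular space is concentrated on few genes. It needs neither an eigenvalue gap nor a condition on $W$.

**Lemma 3.** *Let $m_r\le C_0n$. There are $c_1,\eta,b>0$, depending only on $C_0$ and the laws in (II) and (III), with the following property. If $K\le\min(r,c_1n)$, then w.p. $\to1$, $\dim\mathcal S_K=K$ and every unit vector $\gamma\in\mathcal S_K$ satisfies*
$$\frac1n\sum_{j=1}^n\min(n\gamma_j^2,1/\eta)\ge b.$$

*Proof. Step 1.* We choose $c_1$ so that, w.p. $\to1$,
$$\sigma_K(Z)\ge\sqrt r+\sqrt n/2. \tag{12}$$
If $m_r\le n/100$, then (9) and Lemma 1 give $\sigma_r(Z)\ge0.8\sqrt n$, which suffices.

Otherwise we may assume $r/n\to y\in[1/200,C_0]$. The spectral distribution of $EE'/n$ then converges to the Marchenko–Pastur law $\mu_y$, whose upper edge is $(1+\sqrt y)^2$. This is the theorem of Silverstein (1995), with the projection $R_rR_r'$ as population covariance. So $E$ has $n\{g(y)+o_P(1)\}$ singular values above $\sqrt r+\sqrt n/2$, where
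$$g(y)=y\,\mu_y\big(((\sqrt y+1/2)^2,\infty)\big).$$
The function $g$ is continuous and positive. Take $c_1$ to be half its minimum on $[1/200,\max(1,C_0)]$. Then (12) follows from $\sigma_K(Z)\ge\sigma_{K+k_0}(E)$.

*Step 2.* For every $\delta>0$ there is $\eta>0$ such that, w.p. $\to1$, all sets $J$ of at most $\eta n$ columns satisfy
$$\|\alpha_J\|\le\delta\sqrt n,\qquad \|E_J\|\le\sqrt r+\delta\sqrt n. \tag{13}$$
The first bound follows from the law of large numbers and
$$\|\alpha_J\|^2\le B\eta n+\sum_j|\alpha_j|^21\{|\alpha_j|^2>B\},$$
on taking $B$ large and then $\eta$ small.

For the second, write $\epsilon=\epsilon^{(1)}+\epsilon^{(2)}$, where $\epsilon^{(1)}_{ij}$ is $\epsilon_{ij}1\{|\epsilon_{ij}|\le B\}$ minus its mean. For large $B$, (F1) gives $\|R'\epsilon^{(2)}\|\le\delta\sqrt n/3$ w.p. $\to1$. For a fixed unit vector $x$, the quantity $|R'\epsilon^{(1)}x|$ is a convex 1-Lipschitz function of $\epsilon^{(1)}$ with mean at most $\sqrt r$. The convex concentration inequality (Boucheron et al. 2013, Theorem 6.10) gives
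$$P\{|R'\epsilon^{(1)}x|>\sqrt r+\delta\sqrt n/3\}\le\exp\{-\delta^2n/(72B^2)\}.$$
Take a $\zeta$-net of the unit sphere of $\mathbb R^J$ for each $J$. Together these have at most $\{3e/(\zeta\eta)\}^{\eta n}$ points. For fixed $\zeta$ and small $\eta$, a union bound shows that, w.p. $\to1$,
$$\max_J\|R'\epsilon^{(1)}_J\|\le(\sqrt r+\delta\sqrt n/3)/(1-\zeta).$$
Since $r\le C_0n$, a small enough $\zeta$ gives (13).

*Step 3.* A unit vector $\gamma\in\mathcal S_K$ equals $Z'v$ for some $v$ with $|v|\le1/\sigma_K(Z)\le2/\sqrt n$. We have $\alpha'A'v=\gamma-E'v$. Also, w.p. $\to1$, $\sigma_{k_0}(\alpha)\ge\sqrt n/2$ and $\|E\|\le(2+\sqrt{C_0})\sqrt n$. Hence $|A'v|\le C_1/\sqrt n$, with $C_1$ depending only on $C_0$. By (12) and (13),
$$|\gamma_J|\le\|\alpha_J\||A'v|+\|E_J\||v|\le(C_1+2)\delta+\frac{\sqrt{C_0}}{\sqrt{C_0}+1/2}.$$
Choose $\delta$ so that the right side is less than 1, and write it as $\sqrt{1-b}$. The set $J=\{j:n\gamma_j^2>1/\eta\}$ has at most $\eta n$ elements. Thus $\sum_{j\notin J}\gamma_j^2\ge b$. ∎

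**Lemma 4.** *Under (A), (B) or (C), $t_K^2\lesssim_Pn/n_c$.*

*Proof.* Under (C), Lemma 1 gives $\lambda_{\min}(G_cG_c')\gtrsim_Pn_c$ and $\|G\|^2\lesssim_Pn$. The claim follows from (8) and (9).

For the other two cases let $x_j'$ be the $j$th row of $\sqrt n\,\Gamma$, with $k=K$. By exchangeability, we may replace the controls by a uniformly random set $J$ of size $n_c$, independent of the data. We condition on the data. It then suffices to bound from below
$$\frac{n}{n_ct_K^2}=\min_{|u|=1}\frac1{n_c}\sum_{j\in J}(u'x_j)^2. \tag{14}$$

*Case (A).* Take $c_0=\min(c_1,\eta b^2/256)$ and work on the event of Lemma 3. Put $\phi(t)=\min(t^2,1/\eta)$ and
$$S=\sup_{|u|=1}\Big\{\frac1n\sum_{j=1}^n\phi(u'x_j)-\frac1{n_c}\sum_{j\in J}\phi(u'x_j)\Big\}.$$
Let $S^*$ be the same quantity for sampling with replacement. The function $\phi$ is $2/\sqrt\eta$-Lipschitz, and $n^{-1}\sum_j|x_j|^2=K$. Symmetrization and contraction therefore give
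$$\mathrm ES^*\le4\sqrt{K/(\eta n_c)}\le b/4.$$
One draw changes $S^*$ by at most $1/(\eta n_c)$. The bounded differences inequality gives, for $h>0$,
$$\mathrm Ee^{hS^*}\le\exp\{hb/4+h^2/(8\eta^2n_c)\}.$$
These three tools are in Boucheron et al. (2013, Chapters 6 and 11).

A convex function of the vector of sample counts has no larger mean without replacement than with it (Hoeffding 1963, Theorem 4; see Gross and Nesme 2010 for the vector form). Hence $\mathrm Ee^{hS}\le\mathrm Ee^{hS^*}$, and $P(S>b/2)\le\exp(-\eta^2b^2n_c/8)$. So (14) is at least $b/2$ w.p. $\to1$.

*Case (B).* Let $g_j$ be the columns of $G$. We first note that
$$\sup_{|w|=1}P(|w'g_1|\le2\varepsilon)\to0\quad\text{as }\varepsilon\to0,\text{ uniformly in }n. \tag{15}$$
Indeed, either the $\alpha$ part or the $\epsilon$ part of $w$ has length at least $1/2$, and we condition on the other part of $g_1$. In the first case, thin slabs have uniformly small probability under a fixed density on $\mathbb R^{k_0}$. In the second, a unit linear combination of independent variables with densities bounded by $\kappa$ has density bounded by $\sqrt2\kappa$ (Rudelson and Vershynin 2015, Theorem 1.2).

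Half-spaces in $\mathbb R^{k_0+m_r}$ have Vapnik–Chervonenkis dimension $o(n)$. So the empirical frequencies of all slabs are uniformly within $o_P(1)$ of their probabilities (Vershynin 2018, Theorem 8.3.23). By Lemma 1, w.p. $\to1$, $G$ has full row rank and $\|G\|\le2\sqrt n$. Then $\dim\mathcal S_K=K$, and each unit vector in $\mathcal S_K$ is $G'w$ with $|w|\ge1/(2\sqrt n)$. By (15), for every $\omega\in(0,1/2)$ there is thus an $\varepsilon>0$ such that, w.p. $\to1$,
$$\#\{j\le n:|u'x_j|\le\varepsilon\}\le\omega n\quad\text{for all }|u|\ge1. \tag{16}$$

Fix $\delta>0$ with $K\le(1-\delta)n_c$ for large $n$, and put $\ell=\lceil(n_c-K)/2\rceil$. Call the sample *bad* if, for some unit vector $u$, a set $I$ of $K+\ell$ sampled points lies in the slab $\{x:|u'x|\le\varepsilon\}$. We claim that some $K$ points of $I$, together with $K$ signs, then determine a vector $u^*$ with $|u^*|\ge1$ whose slab contains $I$.

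- If $I$ spans $\mathbb R^K$, the polytope $\{u:|u'x_j|\le\varepsilon,\ j\in I\}$ is bounded and contains a unit vector. It has a vertex $u^*$ of norm at least 1, and this solves $K$ independent equations $u'x_j=\pm\varepsilon$.
- Otherwise, take $K$ points of $I$ with the same span as $I$. Let $u^*$ be a unit vector orthogonal to them, chosen by a fixed rule.

There are at most $4^{n_c}$ ways to specify the $K$ determining draws, their signs and the other $\ell$ draws. Given the determining draws, (16) shows that the other $\ell$ all fall in the slab of $u^*$ with probability at most $\{\omega n/(n-K)\}^\ell\le(2\omega)^\ell$. Therefore
$$P(\text{bad})\le\{4(2\omega)^{\delta/2}\}^{n_c}.$$
This is arbitrarily small for small $\omega$, whatever the value of $n_c$. If the sample is not bad, then for every unit $u$ at least $\delta n_c/2$ sampled points lie outside its slab. So (14) is at least $\varepsilon^2\delta/2$. ∎

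### Proof of Theorem 1

Part (i) follows from Lemmas 2 and 4.

For (ii), let $\chi=\lambda_{\min}(GG')$, so that $\chi\gtrsim_Pn$ by Lemma 1. Fix any $k$ at which RUV-III is defined. None of the three bounds below depends on $k$.

First, for a unit vector $x$ we have $x'\hat W_{(k)}\hat\alpha_{(k)}=v'Z$ for some $v$. By (9),
$$|Z'v-\alpha'W'x|^2\ge\chi(|A'v-W'x|^2+|v|^2)\ge\chi\,x'W(I+A'A)^{-1}W'x,$$
where the last step minimizes over $v$. Maximizing over $x$ gives
$$\Delta_k^2\ge\chi\theta. \tag{17}$$

Second, let $v_1$ be the first column of $V_k$. By (8), $(Rv_1)'\Xi_cT_k=v_1'Z$. Hence $\Delta_k^2\ge|E'v_1|^2\ge\chi$.

Third, the term $m/n_c$ needs attention only when $m/n_c\to\infty$. Let $P_*$ project onto the orthogonal complement of $1_m$ and the columns of $W$. Since $I-P_*$ has rank at most $k_0+1$, we have $\|(I-P_*)\epsilon_c\|_F^2\lesssim_Pn_c$. With (F1) this gives $\sigma_{n_c}(P_*\epsilon_c)\ge\sqrt m/2$ w.p. $\to1$. Then
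$$\Delta_k\ge\|P_*\epsilon_cT_k\|\ge t_k\sqrt m/2\ge t_1\sqrt m/2.$$
Finally, $t_1^{-2}$ is the squared length of the control part of the leading right singular vector of $Z$. By exchangeability its mean is at most $n_c/n$. So $t_1^2\gtrsim_Pn/n_c$. ∎

Corollary 1 follows from Theorem 1, (2) and $\|W\alpha\|^2\asymp_Pn\lambda_M$.

### Proof of Theorem 2

By Lemma 1, $\chi/n\to1$ in probability, so (17) gives the lower bound.

For the upper bound we first sharpen (11). Let $P_A$ project onto the columns of $A$, and put $P_0=I-V_{k_0}V_{k_0}'$. By (7), $\|P_0A\alpha\|\le2\|E\|$. Thus
$$\|P_0P_A\|\le2\|E\|/\sigma_{k_0}(A\alpha)=O_P(\lambda_m^{-1/2}).$$
Since $A\rho=P_AP_0\cdot P_0Z-P_AE(I-\Pi_{k_0})$, (7) and (F1) give $\|A\rho\|\le\{1+o_P(1)\}\sqrt n$. Therefore
$$\|W\rho\|^2\le\theta(1+1/\lambda_m)\|A\rho\|^2\le\{1+o_P(1)\}n\theta. \tag{18}$$

By Lemma 1, both $GG'/n$ and $G_cG_c'/n_c$ equal $I+o_P(1)$. Hence $(n/n_c)x_c'y_c=x'y+o_P(1)|x||y|$, uniformly over $x,y$ in the row space of $G$. For a matrix $F$ with rows in that space, it follows that
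$$(n/n_c)F_c\Gamma_c=F\Gamma+o_P(\|F\|),\qquad (n/n_c)\Gamma_c'\Gamma_c=I+o_P(1),$$
uniformly in $k$. Thus
$$\max_k\|F_cT_k-F\Pi_k\|=o_P(\|F\|). \tag{19}$$

Suppose first that $\theta\to\infty$. Condition (C) holds, so $\|\epsilon_c\|^2t_r^2\lesssim_Pn(1+m/n_c)=o(n\theta)$. By (10) and (19) with $F=W\rho$, the error matrix is $-W\rho(I-\Pi_k)+o_P(\sqrt{n\theta})$, uniformly in $k$. Now use (18).

Suppose instead that $\theta$ is bounded. Then $m=o(n_c)$, so (19) remains true with all rows of $\epsilon$ included in $G$. By (10), the error matrix equals, uniformly in $k$ and up to $o_P(\sqrt n)$,
$$D_k=P_{1^\perp}\epsilon\Pi_k-W\rho(I-\Pi_k). \tag{20}$$
For unit vectors $\gamma=Z'v$, Lemma 1 gives, uniformly,
$$n(|A'v|^2+|v|^2)=1+o_P(1),\qquad \epsilon\gamma=nRv+o_P(\sqrt n).$$
Let $P_W$ project onto the columns of $W$. Then $|P_WRv|=|(W'W)^{-1/2}A'v|\le|A'v|/\sqrt{\lambda_m}$, so $\|P_W\epsilon\Pi_r\|=o_P(\sqrt n)$.

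We may therefore multiply the first term of (20) on the left by $I-P_W$. The two terms then have orthogonal row spaces and orthogonal column spaces, so the norm of their sum is the larger of their norms. The first norm is at most $\|\epsilon\|\le\{1+o_P(1)\}\sqrt n$, and the second is bounded by (18). Since $\liminf\theta\ge1$ by (2), the proof is complete. ∎

### Proof of Theorem 3

Put $F=\Xi(I-\Pi_k)=(W\rho+P_{1^\perp}\epsilon)(I-\Pi_k)$. By (8), the error matrix is exactly $D_k+F_cT_k$, with $D_k$ as in (20). Lemma 2 and (F2) give
$$\|D_k\|^2+\|F\|^2\lesssim_Pn(1+\theta)+m. \tag{21}$$
By Theorem 1(ii), $\|D_k\|\lesssim_P\Delta_k$. Therefore
$$\Delta_k^2\asymp_Pn(1+\theta+m/n_c)+\|F_cT_k\|^2. \tag{22}$$

*Step 1: the size of $F$.* Let the $s-1$ columns of $Q$ be an orthonormal basis of the part of the column space of $M$ orthogonal to $1_m$. By normality, $Q'\Xi=CZ+N$ for a nonrandom matrix $C$. Here $N$ is independent of $Z$ and has i.i.d. centered normal columns with covariance
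$$\Omega=I+Q'W(I+A'A)^{-1}W'Q.$$
From $W'W=W'QQ'W+A'A$ we get $\|\Omega\|\ge\max(1,\theta)$. The Gram matrix of the rows of $Q'F(I-\Pi_r)=N(I-\Pi_r)$ is Wishart with covariance $\Omega$ and $n-r\asymp n$ degrees of freedom. So $\|F\|^2\gtrsim_Pn(1+\theta)$ and $\|Q'F\|_F^2\gtrsim_Pns$. In the other direction,
$$\|Q'F\|_F\le\|W\rho\|_F+\|Q'\epsilon\|_F\lesssim_P\sqrt{n(\theta+s)}.$$

The $r-k$ nonzero singular values of $R'F=Z(I-\Pi_k)$ lie in $[\sqrt\chi,\|E\|]$. Since $1_m'F=0$ and $m-k=r-k+s$, we obtain
$$\|F\|^2\gtrsim_Pn(1+\theta),\qquad n(m-k)\lesssim_P\|F\|_F^2\lesssim_Pn(m-k+\theta). \tag{23}$$

*Step 2: rotation.* Multiplying $(\alpha,\epsilon)$ on the right by an independent uniform orthogonal matrix preserves its law. So $\|F_cT_k\|$ has the law of $\|F\Gamma_\perp H\|$, where
$$H=\Gamma_\perp'P\Gamma(\Gamma'P\Gamma)^{-1}.$$
Here $(\Gamma\ \Gamma_\perp)$ is orthogonal, and $P$ is a uniform projection of rank $n_c$ independent of the data.

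The matrix $H$ is independent of the data, and its law is invariant under left rotations. Also $H'H=(\Gamma'P\Gamma)^{-1}-I$. The eigenvalues of this matrix are distributed as those of $(\Psi_1'\Psi_1)^{-1}\Psi_2'\Psi_2$, where $\Psi_1$ and $\Psi_2$ are independent standard normal matrices of sizes $n_c\times k$ and $n_d\times k$. As $k\le n_d/2$, all eigenvalues of $\Psi_2'\Psi_2$ are of order $n$, by (F1).

Let $\Phi=(\Psi_1'\Psi_1)^{-1}$. We claim that
$$\|\Phi\|\asymp_Pn_c/\nu^2,\qquad \operatorname{tr}\Phi\asymp_Pk/\nu. \tag{24}$$
For $k=1$ this is clear. For $k\ge2$, Proposition A.3 of Halko et al. (2011) gives $P(\|\Phi\|^{1/2}\ge te\sqrt{n_c}/\nu)\le t^{-\nu}$, which is the upper bound on $\|\Phi\|$.

For the lower bound, regress the first column of $\Psi_1$ on the others, with coefficient vector $\hat b$, and put $w=(1,-\hat b')'$. Then $|\Psi_1w|^2$ is chi-squared with $\nu$ degrees of freedom. The quantity $|\hat b|^2$ is a ratio of independent chi-squared variables with $k-1$ and $\nu+1$ degrees of freedom, so $\mathrm E|w|^{-2}=(\nu+1)/(n_c+1)$. Markov's inequality gives $\|\Phi\|\ge|w|^2/|\Psi_1w|^2\gtrsim_Pn_c/\nu^2$.

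Each $1/\Phi_{ii}$ is chi-squared with $\nu$ degrees of freedom. Hence $\operatorname{tr}\Phi\ge k^2/\sum_i(1/\Phi_{ii})\gtrsim_Pk/\nu$. If $\nu\ge3$, then $\mathrm E\operatorname{tr}\Phi=k/(\nu-2)$. If $\nu\le2$, append two normal rows to $\Psi_1$ and call the new inverse $\tilde\Phi$. Interlacing gives $\operatorname{tr}\Phi\le2\|\Phi\|+\operatorname{tr}\tilde\Phi\lesssim_Pk$. This proves (24).

*Step 3: the product.* Condition on the data and on the diagonal matrix $\Lambda$ of singular values of $H$. Then $\|F\Gamma_\perp H\|$ has the law of $\|F\Gamma_\perp O\Lambda\|$, where $O$ is uniform among $(n-k)\times k$ matrices with orthonormal columns. We show that
$$n\|F\Gamma_\perp O\Lambda\|^2\asymp_P\|F\|^2\|\Lambda\|_F^2+\|F\|_F^2\|\Lambda\|^2. \tag{25}$$

Realize $O$ through the polar decomposition $\Psi=O(\Psi'\Psi)^{1/2}$ of a standard normal matrix. The two factors are independent, and $\mathrm E(\Psi'\Psi)^{1/2}=aI$ with $a\ge\sqrt{n-k}-\sqrt k\ge\sqrt n/5$. For fixed matrices $B_1,B_2$,
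$$\mathrm E\|B_1\Psi B_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|$$
(Halko et al. 2011, Proposition 10.1). Jensen's inequality, applied given $O$, yields the upper bound in (25).

For the lower bound, multiply the product on the right by the first coordinate vector, or on the left by the leading left singular vector of $F$. In each case it remains to see that $|Bo|^2\gtrsim_P\|B\|_F^2/n$, uniformly in $B$, for a uniform unit vector $o\in\mathbb R^{n-k}$. Write $o=z/|z|$ with $z$ standard normal. The claim then follows from the Chernoff bound $P(|Bz|^2\le\varepsilon\|B\|_F^2)\le\sqrt{e\varepsilon}$, valid for $B\ne0$.

Combining (24) and (25),
$$\|F\Gamma_\perp H\|^2\asymp_P\|F\|^2\,k/\nu+\|F\|_F^2\,n_c/\nu^2.$$
With (22), (23) and $1+k/\nu=(n_c+1)/\nu$, this gives the lower bound in (4). The upper bound follows from (21)–(23), since $k\le n_c$, $1\le\nu\le n_c$ and $m/n\le m/n_c\le1+(m-k)/\nu$. ∎

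### Proof of Theorem 4

(i) By (7),
$$\|R'(\tilde W_{(k)}\hat\alpha_{(k)}-W\alpha)\|=\|E-Z(I-\Pi_k)\|\le2\|E\|.$$
The remaining part of the error is $P_M$ times (10). We have $\|P_MP_{1^\perp}\epsilon_c\|\le\|(M'M)^{-1/2}M'\epsilon_c\|$. The last matrix is $s\times n_c$, with independent entries of variance 1 and fourth moments at most $\max(3,\mathrm E\epsilon_{11}^4)$. Its squared norm is $O_P(s+n_c)$ by (F2). Lemmas 2 and 4 complete the proof.

(ii) Let $\mu$ be known and subtracted. Give the non-control columns of $M\beta$ independent $N(0,\tau^2P_M)$ priors. A supremum over the parameters is at least the average under a prior. We use Anderson's (1955) inequality: for a centered normal vector $z$ and any fixed vector $b$, $|z+b|$ is stochastically at least $|z|$.

For (5), note that given $Y$ the non-control $\alpha_j$ are independent and normal, with covariance
$$C_\tau=\{I+A'A+W'P_MW/(1+\tau^2)\}^{-1}.$$
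For each $n$, choose $\tau$ large and a unit vector $x$ with $x'WC_\tau W'x\ge(1-\delta/2)\theta$. Given $Y$, the squared length of $x'(\hat N-W\alpha)_d$ is stochastically at least $(1-\delta/2)\theta$ times a chi-squared variable with $n_d$ degrees of freedom. This proves (5).

For (6), take $\tau^2=n$ and $W^*=W+Qze_1'$. Here $Q$ is as in the previous proof, $e_1$ is the first coordinate vector, and $z\sim N(0,I_{s-1}/(10n_c))$. By Markov's inequality, $W^*\in\mathcal N(W)$ with probability at least $0.9$.

Reveal $\alpha$ to the estimator, and let $a'$ be its first row. The $j$th column of $Q'(Y-W\alpha)$ is $a_jz$ plus normal noise, of variance 1 for a control and $1+n$ otherwise. The rest of the data carries no information on $z$. So the posterior law of $z$ is normal with covariance $I/p$, where
$$p=10n_c+|a_c|^2+|a_d|^2/(1+n),\qquad \mathrm Ep\le12n_c.$$
Put $\hat z=Q'(\hat N-W\alpha)a/|a|^2$. Then $\|\hat N-W^*\alpha\|^2\ge|a|^2|\hat z-z|^2$. The right side is stochastically at least $|a|^2V/p$, where $V$ is an independent chi-squared variable with $s-1$ degrees of freedom.

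For a small absolute constant $c'$, each of the events $p\le120n_c$, $|a|^2\ge c'n$ and $V\ge c's$ has probability at least $0.9$. So the event in (6), with $c=c'^2/120$, has probability at least $0.7$ under the prior. Discarding $W^*\notin\mathcal N(W)$ loses at most $0.1$. ∎

### Proof of Theorem 5

Form $G$ from $\alpha$ and the $m_r$ relevant rows of $\epsilon_0$. The columns of $R'L$ for the other original assays vanish, so the rows of $Z$ lie in the row space of $G$. When $G$ has full row rank, $\operatorname{rank}Z\ge\operatorname{rank}(R'L)\ge K$. Exchangeability is unaffected by $L$. Cases (B) and (C) of Lemma 4 use only these properties of $Z$, so $t_K^2\lesssim_Pn/n_c$.

The squared norm of $A_a$ is at most the product of its largest row sum and its largest column sum. The row sums equal 1, and the column sums are bounded by assumption. Thus $\|L\|=O(1)$, and so $\|E\|^2\lesssim_Pn$ and $\|\epsilon_c\|^2\lesssim_Pm+n_c$. The proof of Lemma 2 uses only these two bounds on the noise, and (3) follows. ∎

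## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Bai, J., Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *J. Amer. Statist. Assoc.* 116.

Bai, Z. D., Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Bing, X., Bunea, F., Strimas-Mackey, S., Wegkamp, M. (2021). Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, T., Cai, T. T., Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *J. Amer. Statist. Assoc.* 111.

Cao, Y., Ma, Z. (2025). MoDaH achieves rate optimal batch correction. arXiv:2512.09259.

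Chaturantabut, S., Sorensen, D. C. (2010). Nonlinear model reduction via discrete empirical interpolation. *SIAM J. Sci. Comput.* 32.

Dobriban, E., Liu, S. (2019). Asymptotics for sketching in least squares regression. arXiv:1810.06089.

Epperly, E. N., Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

Floyd, S., Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21.

Gagnon-Bartsch, J. A., Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* 13.

Gerard, D., Stephens, M. (2021). Unifying and generalizing methods for removing unwanted variation based on negative controls. *Statist. Sinica* 31.

Gross, D., Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

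Halko, N., Martinsson, P. G., Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jiang, J., Gagnon-Bartsch, J. A., Speed, T. P. (2023). Building a theoretical foundation for combining negative controls and replicates. arXiv:2310.01918.

Koltchinskii, V., Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

Liao, Y., Tong, X., Wang, W., Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Molania, R., Gagnon-Bartsch, J. A., Dobrovic, A., Speed, T. P. (2019). A new normalization for Nanostring nCounter gene expression data. *Nucleic Acids Res.* 47.

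Molania, R., et al. (2023). Removing unwanted variation from large-scale RNA sequencing data with PRPS. *Nature Biotechnol.* 41.

Moon, H. R., Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

Rudelson, M., Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wang, J., Zhao, Q., Hastie, T., Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45.

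Yan, Y., Wainwright, M. J. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

Yin, Y. Q., Bai, Z. D., Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78.
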